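\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=.9in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}

\begin{document}
\title{Taylor Learning on Strange Attractors:\\ Identifiability Implies Polynomial Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analytic function is determined by local information, but data produced by a dynamical system lie on an attractor whose dimension may be far below that of the input space. We determine when such data suffice for learning. For every ergodic hyperbolic SRB measure of a real analytic diffeomorphism there are only two possibilities. Either the measure lives on analytic hypersurfaces, and local data fail to identify analytic functions even without noise, or bounded analytic functions can be learned off the attractor, at a polynomial rate, from noisy labels on any event of positive probability. We assume neither genericity, nor uniform hyperbolicity, nor any bound on dimension. The result follows from a structure theorem: every such measure is carried by real analytic submanifolds in which it gives no mass to pluripolar sets.
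\end{abstract}

\section{Introduction}

A model trained on one region of input space is often asked to predict on another. For analytic targets this is a reasonable request, and Schmidt \cite{schmidt} turned it into a learning scheme in one variable: samples from any measure accumulate somewhere, and noiseless labels near that point are used to estimate Taylor coefficients. That paper leaves noisy labels open.

In several variables accumulation is not enough, and two things can go wrong. First, a nonzero analytic function may vanish on the data, so that the target is not identifiable. Second, the target may be identifiable, but so unstably that no polynomial rate survives noise. For general measures these are different failures. A nonatomic measure on a Cantor set of capacity zero suffers the second without the first.

We show that for chaotic data the second failure never occurs without the first. The measures in question are the hyperbolic Sinai--Ruelle--Bowen (SRB) measures, the standard model for the statistics of a typical chaotic orbit. Whenever such a measure identifies analytic functions, it lets us learn them at a polynomial rate far from its support, even if the attractor has dimension barely above one in a space of large dimension.

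The closest earlier work is that of Shumaylov et al.\ \cite{shumaylov}. They characterize when one trajectory identifies an analytic vector field, show that an attractor of dimension greater than $d-1$ in $\R^d$ suffices, and prove stability bounds for finite-dimensional dictionaries and regularized Hilbert space models. Gallo, Anselmi and Lazzari \cite{gallo} study how the data distribution conditions a finite dictionary. Rates for extrapolating analytic functions are known when the training data fill an interval or a cube \cite{demanet,adcock}, and the Remez inequalities of \cite{brudnyi,yomdin} apply to sets of dimension greater than $d-1$. To our knowledge, no earlier publication decides for which SRB measures extrapolation is stable.

The proof has two parts. We first magnify the measure along stable manifolds, and use Siu's theorem on Lelong numbers to show that its conditional measures are non-pluripolar inside their analytic hulls. If these hulls fill the stable manifolds, we are done. Otherwise we show that the hulls, which initially depend only measurably on the leaf, fit together into analytic manifolds. This second part descends from Siciak's theorem on separately analytic functions \cite{siciak}, Journ\'e's lemma \cite{journe}, its analytic version by de la Llave \cite{llave}, and its version for Cantor sets by Nicol and T\"or\"ok \cite{nicol}. We borrow from them the use of interpolation on a nearly straight grid. The opening step of the first part is a familiar compactness argument, used for instance in \cite{feng} for planar self-conformal measures.

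In Section \ref{sec:background} we review the required facts from complex analysis and ergodic theory and define the learning problem. In Section \ref{sec:main} we state and prove the theorems.

\section{Background}\label{sec:background}

\subsection{Analytic Functions and Pluripolar Sets}

We write $B(y,r)$ for an open ball in complex space, $B_r=B(0,r)$, and psh for plurisubharmonic. A set is \textit{pluripolar} if it lies in $\{u=-\infty\}$ for a psh function $u\not\equiv-\infty$. By Josefson's theorem it does not matter whether $u$ is local or global. A measure is \textit{non-pluripolar} if it gives no mass to such sets. For a domain $U$ and a nonempty compact set $K\subset U$, put
$$\Uc(U,K)=\{v \text{ psh on } U:\ v\le0,\ \textstyle\max_K v\ge-1\}.$$
We use the following facts (see \cite{gz,klimek}).
\begin{enumerate}[label=(A\arabic*)]
\item $\Uc(U,K)$ is compact in $L^1_{\rm loc}(U)$. On it, the supremum over a relatively compact ball is continuous in the function and in the center.
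\item For a family of psh functions bounded above, the upper semicontinuous regularization $(\sup v)^*$ is psh, and equals the supremum of a countable subfamily outside a pluripolar set \cite{bt}.
\item The function $t\mapsto\sup_{B(y,e^{-t})}v$ is convex, and its quotient by $-t$ tends to the Lelong number of $v$ at $y$. If $v\not\equiv-\infty$, the Lelong number vanishes outside a countable union of proper analytic subsets \cite{siu}.
\item A subset of $\R^m$ of positive Lebesgue measure is not pluripolar in $\C^m$.
\end{enumerate}

\begin{definition}
A finite measure $\nu$ is \textit{thick} at $y$ if there are constants $\kappa_j\in(0,1/j)$, $j\ge2$, such that every psh $v\le1$ on $B(y,1/j)$ with $\nu\{v>0\}<\kappa_j$ satisfies $v\le1/j$ on $B(y,\kappa_j)$.
\end{definition}

Thickness propagates smallness. If $h$ is holomorphic on $B(y,1/j)$ with $|h|\le H$, and $|h|\le\eta\le H$ outside a set of measure less than $\kappa_j$, then
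\begin{equation}\label{eq:two}
|h|\le\eta^{1-1/j}H^{1/j}\quad\text{on }B(y,\kappa_j).
\end{equation}

\subsection{SRB Measures}

Let $T$ be a real analytic diffeomorphism between open subsets of $\R^d$. A \textit{hyperbolic SRB measure} is a compactly supported ergodic invariant probability measure $\mu$ with $p\ge1$ positive Lyapunov exponents, no zero exponent, and absolutely continuous conditional measures on unstable manifolds.

We use standard Pesin theory \cite{bp,ls,ly,ps}. The map $T$ extends biholomorphically to a complex neighborhood of the support of $\mu$. The stable manifold theorem for this extension gives complex local stable and unstable manifolds, which complexify the real ones.

There are measurable partitions $\xi^s$ and $\xi^u$ whose atoms at almost every $x$ lie in the real stable and unstable manifolds and contain neighborhoods of $x$ in them. The partitions $T^n\xi^s$ and $T^{-n}\xi^u$ increase to the partition into points. We write $\mu^s_x$ and $\mu^u_x$ for the conditional measures. The first has no atoms, because $\mu$ has positive entropy. The second is equivalent to volume on its atom, and consequently
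\begin{equation}\label{eq:null}
\text{a $\mu$-null set meets almost every unstable manifold in a set of zero volume.}
\end{equation}

Let $I_x$ be the ideal of holomorphic germs at $x$, on the complex stable manifold, which vanish $\mu^s_x$-almost everywhere near $x$. The \textit{stable hull} $Z(x)$ is the zero germ of $I_x$. It is symmetric under conjugation, and $TZ(x)=Z(Tx)$. We discard invariant null sets without further comment.

\subsection{Learning from Local Data}

For a bounded domain $\Omega\subset\C^d$, let $\Hc(\Omega)$ be the class of holomorphic functions on $\Omega$ which are bounded by $1$ and real at real points. We observe inputs $X_1,\dots,X_n\sim_{iid}\mu$ and labels $Y_i=f(X_i)+\varepsilon_i$. The errors are centered, have variance at most $1$, and are independent of each other and of the inputs.

\begin{definition}
A probability measure $\mu$ on $\R^d$ is \textit{identifying} if no nonzero real analytic function on a ball vanishes on a set of positive measure. It is \textit{extrapolating} if, for every $\Omega$, every compact $K\subset\Omega$ and every Borel set $A\subset\Omega\cap\R^d$ with $\mu(A)>0$, there are $C,\alpha>0$ and an estimator $\hat f_n$, using only samples with $X_i\in A$, for which
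$$\sup_{f\in\Hc(\Omega)}\Eb\,\max_K|\hat f_n-f|\le Cn^{-\alpha}.$$
\end{definition}

The set $A$ may be tiny, and $K$ may be far from the support of $\mu$. As in \cite{schmidt}, the guarantee is nonuniform, since the constants depend on the measure.

We also consider inputs from a single orbit, $X_i=T^iX_0$ with $X_0\sim\mu$. In that case only, we assume that for some $b\in(0,1]$ and all $g\in C^1$,
\begin{equation}\label{eq:mix}
\operatorname{Var}\Big(\frac1n\sum_{i=1}^n g(X_i)\Big)\le Cn^{-b}\|g\|_{C^1}^2 .
\end{equation}
This holds whenever correlations decay at some polynomial rate, for example on mixing uniformly hyperbolic attractors \cite{bowen}. Independent inputs satisfy it with $b=1$.

\section{Taylor Learning Theorem for SRB Measures}\label{sec:main}

In Section \ref{sec:thm} we state the theorems, outline the argument, and reduce it to seven lemmas. Section \ref{sec:lemmas} proves the lemmas.

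\subsection{The Theorem}\label{sec:thm}

\begin{theorem}\label{thm:learn}
A hyperbolic SRB measure $\mu$ of a real analytic diffeomorphism is extrapolating if and only if it is identifying. In that case:
\begin{enumerate}
\item For $A$ open in $\R^d$, the independent inputs may be replaced by a single orbit satisfying \eqref{eq:mix}.
\item With either kind of input, if $f$ is entire of exponential type, the least squares polynomial of degree $\lceil\log n/\log\log n\rceil$ has error at most $n^{-1/2+o(1)}$ in probability, uniformly on each compact set.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:structure}
Let $\mu$ be a hyperbolic SRB measure of a real analytic diffeomorphism. There are an integer $m\le d$, countably many $m$-dimensional real analytic submanifolds $M_i\subset\R^d$, and Borel sets $P_i\subset M_i$ whose union has full measure, such that each $\mu|_{P_i}$ is non-pluripolar in the complexification of $M_i$. Moreover $m=p+\dim Z(x)$ almost everywhere. In particular, $\mu$ is either carried by countably many analytic hypersurfaces or non-pluripolar in $\C^d$.
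\end{theorem}

\begin{remark}
The integer $m$ can be much larger than the dimension of the attractor. For $d=2l+1$, embed the solid torus $\R/\mathbb Z\times\{z\in\C^l:|z|<1\}$ analytically in $\R^d$ and put
$$T(\theta,z)=\Big(d\cdot\theta,\ \epsilon z+\tfrac1{2\sqrt l}\big(e^{2\pi i\theta},\dots,e^{2\pi il\theta}\big)\Big).$$
For small $\epsilon$ the attractor is a solenoid of dimension at most $1+\log d/\log(1/\epsilon)$. Near each of its points and at every scale $\epsilon^j$, a stable slice contains $d$ points close to the vertices of a regular simplex in $\R^{d-1}$. No smooth hypersurface contains an open piece of such a slice, so $m=d$ by Lemma \ref{lem:hull} below.
\end{remark}

We outline the proof of Theorem \ref{thm:structure}. Lemmas \ref{lem:thick} and \ref{lem:zoom} are general facts about measures. Lemmas \ref{lem:hull} and \ref{lem:leaf} show that the stable hulls are smooth and that the stable conditional measures are non-pluripolar in them. The hulls and the unstable manifolds then form a grid, which looks almost straight when one coordinate is read at time $0$ and the other at time $n$. Lemma \ref{lem:cross} fits a manifold to such a grid with high accuracy. Lemma \ref{lem:osc} passes to the limit and obtains a formal manifold, and Lemma \ref{lem:conv} shows that its Taylor series converges.

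\begin{lemma}\label{lem:thick}
Let $\nu$ be a finite non-pluripolar measure on a domain $U$.
\begin{enumerate}[label=(\alph*)]
\item For each $K$, we have $\sup_{v\in\Uc(U,K)}\nu\{v<-t\}\to0$ as $t\to\infty$.
\item The measure $\nu$ is thick at $\nu$-almost every point.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:zoom}
Let $U=B_4$ and $K=\overline B_2$ in $\C^q$. Let $S$ be an ergodic automorphism of a standard probability space, and let $\Fc_j=S^{-j}\Fc_0$ be increasing, countably generated $\sigma$-fields. Let $y_j=y_0\circ S^j\in K$ be random points. Let $\varphi_j=\varphi_0\circ S^j$ be $\Fc_j$-measurable random holomorphic maps $U\to K$ with
$$y_{j-1}=\varphi_j(y_j),\qquad\|D\varphi_j\|\le e^{-1},\qquad t_j:=\log\sup_U\|(D\varphi_j)^{-1}\|\in L^1 .$$
Let $\nu_j$ be the law of $y_j$ given $\Fc_j$. If almost surely no nonzero holomorphic function on $U$ vanishes $\nu_0$-almost everywhere, then almost surely $\nu_0$ is non-pluripolar.
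\end{lemma}

\begin{lemma}\label{lem:hull}
For almost every $x$, the hull $Z(x)$ is smooth, of a constant dimension $q\ge1$. No nonzero holomorphic germ on $Z(x)$ vanishes $\mu^s_x$-almost everywhere near $x$.
\end{lemma}

\begin{lemma}\label{lem:leaf}
For almost every $x$, the measure $\mu^s_x$ is non-pluripolar in $Z(x)$ near $x$.
\end{lemma}

Lemma \ref{lem:hull} lets us fix coordinates. Put $m=p+q$. Inside any set of positive measure, Lusin's theorem gives a compact Pesin set of positive measure on which the hulls vary continuously and have uniform size, and on which the atoms of $\xi^s,\xi^u$ contain balls of uniform size. Take a nonperiodic point in the support of $\mu$ restricted to this set. Choose real affine coordinates
$$(\theta,y,z)\in\C^p\times\C^q\times\C^{d-m},\qquad\zeta=(\theta,y),$$
centered there, with the $\theta$-, $y$- and $(y,z)$-planes tangent to the unstable manifold, the hull and the stable manifold. After restricting to a small neighborhood and magnifying, we obtain a \textit{block}. This is a compact set $P\subset B_{1/10}$ of positive measure, equal to the support of $\mu|_P$, with the following properties.
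\begin{enumerate}[label=(B\arabic*)]
\item Through each $x\in P$ pass \textit{plaques} $V_x$, $W_x$ and $Z_x\subset W_x$ of the complex unstable manifold, stable manifold and hull. They are graphs over $\{|\theta|<4\}$, $\{|y|,|z|<4\}$ and $\{|y|<4\}$. They have slope at most $1/100$, extend past their boundaries, and vary continuously. Plaques of one type are equal or disjoint. The real points of $V_x$ and $W_x$ lie in $\xi^u(x)$ and $\xi^s(x)$. For $\mu^s_x$-almost every $x'\in W_x$, we have $x'\in Z_x$ and $Z(x')$ is the germ of $Z_x$.
\item The derivatives of $T^n$ along $W_x$ and of $T^{-n}$ along $V_x$ are at most $Ce^{-\lambda n}$. Returns to $B_{10}$ take so long that this factor is below $1/10$ at any return.
\item If $P_1\subset P$ has positive measure, and a smooth real $p$-disc meets every $W_x$ with $x\in P_1$ transversally, then the intersection points have positive volume in the disc.
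\item If $x,T^nx\in P$, the map $\Xi(w)=(\theta(T^nw),y(w),z(w))$ is a biholomorphism from an open set $O$ onto $\{|\theta|,|y|,|z|<2\}$, with $O,T^nO\subset B_{10}$. Suppose also that $x',T^nx'\in P$. If $x'\in W_x$, then $O$ contains $T^{-n}(V_{T^nx'}\cap\{|\theta|<2\})$. If $T^nx'\in V_{T^nx}$, then $O$ contains $W_{x'}\cap\{|y|,|z|<2\}$.
\end{enumerate}
All orbit segments in (B2) and (B4) stay in a fixed complex neighborhood where $T^{\pm1}$ have bounded derivatives. Property (B3) combines the SRB property with absolute continuity of stable holonomy. Property (B4) is the graph transform in Lyapunov charts along the orbit of $x$, applied to the discs on which $(y,z)$ is constant.

\begin{lemma}\label{lem:cross}
Let two finite measures on $\C^p$ and $\C^q$ be thick at $0$, and let $J\in\mathbb N$. There is $\rho>0$, depending only on $J$, the dimensions and the thickness constants, with the following property. Let $\delta<\rho$, and let $F\subset\C^p$ and $E\subset\C^q$ be compact sets whose complements have measure less than $\rho$. Suppose we are given holomorphic vertical and horizontal discs
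$$\{(\sigma_a(y),y,g_a(y)):|y|<1\},\ a\in F,\qquad\{(\theta,\gamma_b(\theta),g^b(\theta)):|\theta|<1\},\ b\in E,$$
with $|\sigma_a-a|,|\gamma_b-b|\le\delta$ and $|g_a|,|g^b|\le1$, such that every vertical disc meets every horizontal one. Then there is a holomorphic map $G$ on $B_\rho\times B_\rho$ with $|G|\le\delta^{-1}$, such that $|z-G(\theta,y)|\le\delta^J$ at all points of these discs with $|\theta|,|y|<\rho$.
\end{lemma}

We say that a manifold $N$ has \textit{contact of order $k$} with a manifold $L$ at $v$ if the defining functions of $N$ are $O(|w-v|^{k+1})$ for $w\in L$.

\begin{lemma}\label{lem:osc}
Suppose $m<d$. For almost every $x\in P$ and every $k\ge1$ there are $m$-dimensional complex manifolds $N^s_k\supset\overline{Z_x}$ and $N^u_k\supset\overline{V_x}$ such that:
\begin{enumerate}[label=(\alph*)]
\item $N^s_k$ has contact of order $k$ with the unstable manifold at $\mu^s_x$-almost every point of $Z_x$, and $N^u_k$ has contact of order $k$ with the stable hull at $\mu^u_x$-almost every point of $V_x$.
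\item Each is determined to order $k$ along its plaque by this property on any set of positive conditional measure.
\item $N^s_k$ and $N^u_k$ have the same $k$-jet at $x$.
\end{enumerate}
\end{lemma}

As $k$ varies, these jets define a formal graph $z=\Gamma_x(\zeta)$ through $x$. By uniqueness its coefficients are real, and it agrees formally with $N^s_k$ and $N^u_k$ to order $k$ along the respective plaques.

\begin{lemma}\label{lem:conv}
The series $\Gamma_x$ converges for all $x$ in a set of positive measure.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We first find $x\in P$ and an $m$-dimensional complex manifold $M$ through $x$ with this property: in a fixed neighborhood of $x$, it contains $Z_{x_1}$ for almost every $x_1\in P$ close to $x$. If $m=d$, take a ball. Otherwise take a typical $x$ from Lemma \ref{lem:conv}, and let $M$ be the graph of $\Gamma_x$.

By the identity theorem, $M$ agrees with every $N^u_k$ to order $k$ along a fixed neighborhood of $x$ in $V_x$. It therefore has contact of infinite order with $Z(x')$, and so contains this germ, for almost every real $x'$ in that neighborhood. By (B1), \eqref{eq:null} and (B3), for almost every $x_1\in P$ near $x$ the point $x'=V_x\cap W_{x_1}$ is one of these points, and $Z(x')$ is the germ of $Z_{x_1}$. This gives the property.

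Let $P_0$ be the set of these points $x_1$. It has positive measure. Suppose a psh function $u$ of $\zeta\in\C^m$ equals $-\infty$ on a subset $P_1\subset P_0$ of positive measure. For almost every $x_1\in P_1$ we have $\mu^s_{x_1}(P_1\cap Z_{x_1})>0$, so $u\equiv-\infty$ on $Z_{x_1}$ by Lemma \ref{lem:leaf}. Apply (B3) to the real discs $M\cap\{y=\text{const}\}$ and use Fubini's theorem. It follows that $u=-\infty$ on a subset of $\R^m$ of positive Lebesgue measure, and so $u\equiv-\infty$ by (A4).

Thus $\mu|_{P_0}$ is non-pluripolar in $M$. By ergodicity the sets $T^iP_0$ cover a set of full measure, and the images of small neighborhoods of $P_0$ in $M$ supply the manifolds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Suppose a nonzero analytic $h$ vanishes on a set of positive measure. Choose a small complex ball $\Omega$ on which $h$ is bounded and whose real zero set $A$ has positive measure. For small $c>0$, the targets $\pm ch$ produce the same data on $A$. Hence $\mu$ is not extrapolating.

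Now let $\mu$ be identifying. By Theorem \ref{thm:structure} it is non-pluripolar. Translate and rescale so that $0$ lies in the support of $\mu|_A$ and $\Omega$ contains the polydisc of radius $3$. Let $\chi$ be the indicator of $A\cap[-1,1]^d$. For orbit data, take instead a smooth $0\le\chi\le1$ supported in this set, with $\int\chi\,d\mu>0$.

Let $\hat f_n$ minimize $\sum_i\chi(X_i)(Y_i-g(X_i))^2$ over $g\in\Hc(\Omega)$, and put $h=(\hat f_n-f)/2\in\Hc(\Omega)$. Comparison with $g=f$ gives
$$\sum_i\chi(X_i)h(X_i)^2\le\sum_i\varepsilon_i\chi(X_i)h(X_i).$$
The Taylor coefficients of $h$ and $h^2$ of multi-index $\beta$ are at most $3^{-|\beta|}$. Therefore
$$\int\chi h^2d\mu\le\sum_\beta3^{-|\beta|}\Big(\Big|\frac1n\sum_i\varepsilon_i\chi(X_i)X_i^\beta\Big|+\Big|\frac1n\sum_i\chi(X_i)X_i^\beta-\int\chi x^\beta d\mu\Big|\Big).$$
The right side has expectation at most $Cn^{-b/2}$. Apply Lemma \ref{lem:thick}(a) to the measure $\chi\mu$ and the function $\log|h|/\big|\log\max_K|h|\big|$. It gives $c>0$ and $t\ge1$, independent of $h$, with
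\begin{equation}\label{eq:holder}
\int\chi h^2d\mu\ge c\,\max_K|h|^{2t}.
\end{equation}
By Jensen's inequality, $\Eb\max_K|h|\le Cn^{-b/(4t)}$. This proves the equivalence and part 1.

For part 2 put $k=\lceil\log n/\log\log n\rceil$, so that $e^{O(k)}=n^{o(1)}$. Take $\Omega$ and $K$ to be concentric balls. For a polynomial of degree $k$, the suprema on these balls and the norm of the coefficient vector agree up to factors $e^{O(k)}$. By \eqref{eq:holder}, the Gram matrix of the monomials in $L^2(\mu)$ has least eigenvalue at least $n^{-o(1)}$. By \eqref{eq:mix}, so does the empirical Gram matrix, with probability tending to one. The Taylor polynomial of $f$ has error at most $(C/k)^k=n^{-1+o(1)}$ on bounded sets, and the averages $\frac1n\sum_i\varepsilon_iX_i^\beta$, $|\beta|\le k$, are at most $n^{-1/2+o(1)}$ in probability. The normal equations give the claim.
\end{proof}

\begin{remark}
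The exponent $\alpha$ is not explicit, because Lemmas \ref{lem:thick} and \ref{lem:zoom} use compactness. The noise affects the labels and not the inputs. We have treated diffeomorphisms only: the neutral direction of a flow would require a further argument.
\end{remark}

\subsection{Proofs of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:thick}]
(a) Otherwise there are $\epsilon>0$ and $v_i\in\Uc(U,K)$ with $\nu\{v_i<-4^i\}>\epsilon$. By (A1), $\sum2^{-i}v_i$ is psh and not identically $-\infty$. It equals $-\infty$ on a set of measure at least $\epsilon$, which is a contradiction.

(b) For a rational ball $B$, let $v_B$ be the regularized supremum of the psh functions $v\le1$ on $B$ which are nonpositive $\nu$-almost everywhere. By (A2), almost every $y$ satisfies $v_B(y)\le0$ for all rational $B\ni y$.

Suppose thickness fails at such a point for some $j$. There are then psh $v_i\le1$ on $B(y,1/j)$ and points $y_i\to y$ with $\nu\{v_i>0\}<2^{-i}$ and $v_i(y_i)>1/j$. The psh function $v=\lim_l(\sup_{i\ge l}v_i)^*$ has $v(y)\ge1/j$. By (A2) and the Borel--Cantelli lemma, $v\le0$ almost everywhere. Hence $v\le v_B$ on a rational ball $B\subset B(y,1/j)$ containing $y$, which is a contradiction.
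\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zoom}]
Write $\Uc=\Uc(U,K)$. For $v\in\Uc$, $y\in K$ and $t\ge1$ put
$$\ell_t(v,y)=-\frac1t\sup_{B(y,e^{-t})}v .$$
By (A3) and $v\le0$, this decreases to the Lelong number as $t$ grows. By (A1) it is continuous in $(v,y)$ and bounded by a constant $C_0$.

We work under the conditional law given $\Fc_0$. Almost surely, the Birkhoff limits of the countably many stationary sequences used below remain valid under this law, and $\nu_j$ remains the law of $y_j$ given $\Fc_j$ for $j\ge0$. The function $u$ below may therefore be chosen after conditioning.

Let $u\not\equiv-\infty$ be psh on $U$. For $j\ge1$ put
$$u_j=u\circ\varphi_1\circ\dots\circ\varphi_j,\qquad s_j=\sup_Uu_j,\qquad a_j=s_j-\max_Ku_j,\qquad v_j=(u_j-s_j)/a_j\in\Uc,$$
with the convention $0/0=0$. The numbers $s_j$ are finite, and $0\le a_j\le s_j-s_{j+1}$. Write $t_{j,l}=t_{j+1}+\dots+t_l\ge l-j$. By lifting paths, the image of $\varphi_{j+1}\circ\dots\circ\varphi_l$ contains $B(y_j,e^{-t_{j,l}})$. Hence
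\begin{equation}\label{eq:drop}
s_j-s_l\le a_j\,t_{j,l}\,\ell_{t_{j,l}}(v_j,y_j).
\end{equation}

\textit{Step 1: analytic sets are null.} Take $u=\log|h|$ with $h\not\equiv0$ holomorphic. By \eqref{eq:drop}, $\sum_{j<l}a_j\le C_0a_1t_{1,l}=O(l)$. So almost surely there is an integer $R$ with $a_j\le R$ on a set of $j$ of lower density greater than $1/2$.

Let $\delta_R(\nu)$ be the infimum of $\int|g|\,d\nu$ over holomorphic $g$ on $U$ with $|g|\le1$ and $\max_K|g|\ge e^{-R}$. By Montel's theorem and the hypothesis, $\delta_R(\nu_0)>0$ almost surely. So for some rational $\delta>0$ we have $\delta_R(\nu_j)>\delta$ on a set of $j$ of density greater than $1/2$. For the infinitely many $j$ in both sets,
$$\Pb\big(h(y_0)\ne0\mid\Fc_j\big)\ge\int e^{u_j-s_j}\,d\nu_j>\delta .$$
The maps $\varphi_j$ determine $y_0$, so L\'evy's zero--one law gives $h(y_0)\ne0$ almost surely. Thus $\nu_0$ charges no proper analytic subset of $U$.

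\textit{Step 2: pluripolar sets are null.} Put $\eta_r(\nu)=\sup_{v\in\Uc}\int\ell_r(v,\cdot)\,d\nu$. By Step 1, (A3) and Dini's theorem, $\eta_r(\nu_0)\to0$ almost surely. Fix an integer $r$ for which the unconditional expectations satisfy
$$3\,\Eb t_0\cdot\Eb\eta_r(\nu_0)<1 .$$
Return to a general $u$, and put $e_j=(s_j-s_{j+2r})/(a_jt_{j,j+2r})$. This is $\Fc_{j+2r}$-measurable. By \eqref{eq:drop}, $0\le e_j\le\ell_r(v_j,y_j)\le C_0$, and so $\Eb(e_j\mid\Fc_j)\le\eta_r(\nu_j)$. The strong law for bounded martingale differences, applied in each residue class modulo $2r$, gives
$$\limsup_l\frac1l\sum_{j\le l}e_j\le\Eb\eta_r(\nu_0).$$

Let $\Delta_i=s_{ir}-s_{(i+1)r}$. For each $j\in[ir,(i+1)r)$ we have
$$\Delta_{i+1}\le s_j-s_{j+2r}\le a_je_j\,t_{ir,(i+3)r},$$
and the $a_j$ in this range sum to at most $\Delta_i$. Taking square roots, summing over $j$ and applying the Cauchy--Schwarz inequality, we obtain
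$$\Delta_{i+1}\le\Delta_i\cdot\frac{t_{ir,(i+3)r}}r\cdot\frac1r\sum_{ir\le j<(i+1)r}e_j .$$
Multiply over $i$, and bound the geometric mean of each of the two factors by its arithmetic mean. This gives $\limsup_i\Delta_i^{1/i}\le3\,\Eb t_0\cdot\Eb\eta_r(\nu_0)<1$. Hence $\lim s_j>-\infty$. The images of $\varphi_1\circ\dots\circ\varphi_j$ shrink to $y_0$, so upper semicontinuity gives $u(y_0)>-\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hull}]
The dimension of $\{df(x):f\in I_x\}$ is invariant, so it equals a constant $c$ almost everywhere. Choose $f_1,\dots,f_c\in I_x$ with independent differentials, and let $Z'$ be their smooth zero set.

Let $f\in I_x$. At $\mu^s_x$-almost every nearby $x'$, the germs $f,f_1,\dots,f_c$ belong to $I_{x'}$. Hence $df(x')$ is a combination of the $df_i(x')$, and the derivatives of $f|_{Z'}$ vanish at $x'$. The restriction of $I_x$ to $Z'$ is therefore closed under differentiation. Its members vanish at $x$, so it is zero, and $Z(x)=Z'$. Its dimension is positive because $\mu^s_x$ has no atoms.
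\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:leaf}]
We follow the construction of increasing partitions in \cite{ls}. Take a block. By Fubini's theorem we may choose $r\in(1/2,1)$ with
$$\mu\{|y|=r\}=0,\qquad\sum_n\mu\big\{\big||y|-r\big|\le10Ce^{-\lambda n}\big\}<\infty .$$
Let $A$ be the compact union of the real parts of $Z_x\cap\{|y|\le r\}$ over $x\in P$. Let $S$ be the first return map of $T^{-1}$ to $A$. It is ergodic, and its return time is integrable.

For $x\in A$ and $j\in\mathbb Z$, let $Z_j$ be the plaque containing $x_j=S^jx$, and write $x_{j-1}=T^{\tau_j}x_j$. By (B2), invariance of the hulls and analytic continuation, $T^{\tau_j}$ maps $Z_j$ into $Z_{j-1}\cap\{|y|\le2\}$. Let $\varphi_j$ be this map in the coordinate $y$, and let $y_j=y(x_j)$. Then $\|D\varphi_j\|\le e^{-1}$ and $t_j\le C\tau_j$. Let $\Fc_j$ be generated by the pairs $(Z_i,\tau_i)$ with $i\le j$.

The field $\Fc_0$ records the plaque of $x$, and the times and plaques of its future visits to $A$. By the Borel--Cantelli lemma, the distance from $T^nx$ to $\{|y|=r\}$ is never zero and eventually exceeds the diameter of $T^nZ_0$. So almost all points of $Z_0$ close to $x$ have the same record as $x$. It follows that $\nu_0$ is proportional to $\mu^s_x$ near $x$.

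Lemma \ref{lem:hull} now verifies the hypothesis of Lemma \ref{lem:zoom}. The conclusion holds on $A$, and hence almost everywhere by invariance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
We build $G$ in $2J$ steps, each of which reduces the residual by a factor $\delta^{1/2}$. Suppose the current residuals $h_a,h^b$ are bounded by $\eta$ for $|a|,|b|\le r$, on balls of radius $2r$. Initially $h=g$, $\eta=1$ and $r=1/2$. The constants below depend on $r$ and the thickness constants, but not on $\delta$. Two discs meet over a point within $O(\delta)$ of $(a,b)$, and their residuals agree there. Cauchy's estimate gives
\begin{equation}\label{eq:match}
|h_a(b)-h^b(a)|\le C\delta\eta .
\end{equation}

Let $D=\lceil\log_2(1/\delta)\rceil$. By \eqref{eq:two}, no nonzero polynomial vanishes on $E\cap\overline B_r$. Choose nodes $b_i$ in this set which maximize the modulus of the Vandermonde determinant for degree $D$. Their Lagrange polynomials $L_i$ are bounded by $1$ on the set.

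For $1/j\le r$, \eqref{eq:two} gives $\sup_{B_{\kappa_j}}|L_i|\le\sup_{B_r}|L_i|^{1/j}$. Also $\sup_{B_r}|L_i|\le(r/\kappa_j)^D\sup_{B_{\kappa_j}}|L_i|$. One fixed $j$ therefore gives $\sup_{B_r}|L_i|\le C^D$. There are at most $(D+1)^q$ nodes, so a larger $j$ gives a radius $r'<r$ with $\sum_i|L_i|\le\delta^{-1/4}$ on $B_{r'}$ for small $\delta$. Put
$$H(\theta,y)=\sum_ih^{b_i}(\theta)L_i(y),\qquad\text{so that }|H|\le\delta^{-1/4}\eta\text{ on }B_{2r}\times B_{r'}.$$

On $\overline B_r$, the function $h_a$ is within $\delta\eta$ of its Taylor polynomial of degree $D$. With \eqref{eq:match}, this gives $|H(a,y)-h_a(y)|\le C\delta^{3/4}\eta$ on $B_{r'}$. By Cauchy's estimate we may replace $H(a,y)$ by $H(\sigma_a(y),y)$. So after subtracting $H$, the residual on the vertical discs is at most $C\delta^{3/4}\eta$.

On a horizontal disc with $|b|\le r'/2$, the new residual is at most $2\delta^{-1/4}\eta$ on $B_{2r}$. By the same estimates it is at most $C\delta^{3/4}\eta$ on $F\cap\overline B_r$. By \eqref{eq:two}, it is at most $\delta^{1/2}\eta$ on a smaller ball independent of $\delta$.

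This completes one step, with a smaller $r$. Let $G$ be the sum of the $2J$ maps $H$, and take $\rho$ small enough for all the steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
We treat both kinds of plaque together. Let $Y$ be $Z_x$ or $V_x$. Let $L_v$ be the leaf of the other kind through $v\in Y$, that is, the unstable manifold or the stable hull. The conditional measure on $Y$ is non-pluripolar, by Lemma \ref{lem:leaf} or (A4).

\textit{Step 1: uniqueness.} Suppose $N,N'\supset Y$ both have contact of order $k$ with $L_v$ for $v$ in a set of positive measure. On that set both tangent planes are $T_vY\oplus T_vL_v$, so they agree along $Y$. Choose local coordinates $(v,t,z)$ with $N=\{z=0\}$ and $Y=\{t=0,z=0\}$. Write $N'$ as $z=\sum_jh_j(v)[t]$, with $h_j$ homogeneous of degree $j$ in $t$. If $j\le k$ and the earlier terms vanish identically, the contact condition makes $h_j$ vanish on the set, and hence identically. This proves (b).

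\textit{Step 2: the leaves form a grid.} We claim that for almost every unstable manifold, each real transverse intersection with a plaque $W_{x_1}$, $x_1\in P$, lies in $Z_{x_1}$. If one did not, then by continuity the nearby intersections would miss $Z_{x_2}$ for all $x_2\in P$ near $x_1$. By (B3), the manifold would meet $\bigcup_{x\in P}(W_x\setminus Z_x)$ in a set of positive volume. This union is $\mu$-null by (B1), which contradicts \eqref{eq:null}.

\textit{Step 3: approximate equations.} By martingale convergence, Egorov's theorem and Lemma \ref{lem:thick}(b), there is $P'\subset P$ of positive measure on which two things hold. First, $\mu(P\mid T^n\xi^s)$ and $\mu(P\mid T^{-n}\xi^u)$ tend to $1$ uniformly. Second, $\mu^s_x|_{P\cap Z_x}$ and $\mu^u_x|_{P\cap V_x}$ are thick at $x$ with uniform constants. In particular, for $x,T^nx\in P'$,
\begin{equation}\label{eq:most}
\mu^s_x(T^{-n}P)\to1,\qquad\mu^u_{T^nx}(T^nP)\to1\qquad\text{uniformly as }n\to\infty .
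\end{equation}

Use the coordinates $\Xi$ of (B4), with the first two centered at $x$. As horizontal discs take $T^{-n}V_{T^nx'}$ for typical $x'\in Z_x\cap P\cap T^{-n}P$. As vertical discs take $Z_{x'}$ for typical $x'\in P$ with $T^nx'\in V_{T^nx}\cap P$. By (B2) they have the form required in Lemma \ref{lem:cross}, with $\delta=Ce^{-\lambda n}$.

In these coordinates the plaque $W_{x'}$ of a vertical disc is almost vertical. It therefore meets each horizontal disc transversally in exactly one point, which is real by symmetry. By Step 2 this point lies in $Z_{x'}$. By \eqref{eq:most} and inner regularity, Lemma \ref{lem:cross} applies for any fixed $J$ and all large $n$. Put
$$f_n(w)=z(w)-G\big(\theta(T^nw)-\theta(T^nx),\ y(w)-y(x)\big).$$
Since $O$ and $T^nO$ are bounded, Cauchy's estimate shows that $\partial_z\Xi^{-1}$ and $\partial_z(T^n\circ\Xi^{-1})$ are bounded near the discs. They are right inverses of $df_n$ and $d(f_n\circ T^{-n})$.

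Now fix $x\in P'$. For $Y=Z_x$, let $n$ run over the forward return times to $P'$ and put $f=f_n$. For $Y=V_x$, let $n$ run over the backward return times, construct $f_n$ at $T^{-n}x$, and put $f=f_n\circ T^{-n}$. By Birkhoff's theorem, consecutive return times $n<n'$ eventually satisfy $n'\le2n$.

In both cases there is $C$, independent of $J$, with the following properties.
\begin{itemize}
\item The map $f$ is holomorphic and bounded by $e^{Cn}$ within distance $e^{-Cn}$ of a fixed neighborhood of $x$ in $Y$.
\item Along $Y$, the differential $df$ has a bounded right inverse.
\item We have $|f|\le\delta^J$ on $L_v\cap B(v,e^{-Cn})$ for all $v$ near $x$ in a set $E_n\subset Y\cap P$. The measure of $(Y\cap P)\setminus E_n$ tends to zero.
\end{itemize}

Call a quantity \textit{moderate} if it is at most $e^{Cn}$ with $C$ independent of $J$. Call it \textit{small} if, for any prescribed $A$, it is at most $e^{-An}$ once $J$ is large enough. Both bounds are meant for large $n$, on a neighborhood of $x$ in $Y$ which may depend on $J$ but not on $n$. By \eqref{eq:two} and Cauchy's estimate,
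\begin{equation}\label{eq:rule}
\text{a moderate holomorphic function that is small on $E_n$ is small, with its derivatives.}
\end{equation}
The same holds with $E_n\cap E_{n'}$ in place of $E_n$.

\textit{Step 4: existence near $x$.} Choose coordinates $(v,t,z)$ with $Y=\{t=0,z=0\}$. For $v\in Y\cap P$, the leaf $L_v$ is a graph $t\mapsto(v+\alpha_v(t),t,\beta_v(t))$, uniformly bounded on a fixed ball, with $\alpha_v(0)=0$ and $\beta_v(0)=0$. We construct, by induction on $k$, a manifold $N$ near $x$ having contact of order $k$ with $L_v$ for almost every $v\in Y\cap P$ near $x$.

For $k=1$, \eqref{eq:rule} shows that $f|_Y$ is small. So for $v\in E_n$ the differential $df$ is small on $\Pi_v=T_vY\oplus T_vL_v$, and $\ker df$ is at small distance from $\Pi_v$. Let $\omega_n$ be the wedge product of the components of $df$ along $Y$. It is moderate and bounded below. The tensor $\omega_n\otimes\omega_{n'}-\omega_{n'}\otimes\omega_n$ is small on $E_n\cap E_{n'}$, and hence small. The planes $\ker df$ therefore converge uniformly near $x$ to a holomorphic field of planes, equal to $\Pi_v$ almost everywhere on $Y\cap P$. By continuity these planes are graphs over $(v,t)$ near $x$, and they define $N$.

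Suppose $N$ has been found for some $k\ge1$. Change coordinates so that $N=\{z=0\}$, and write
$$\beta_v(t)=\beta_v^{k+1}[t]+O(|t|^{k+2}),\qquad f(v,t,0)=\sum_jc_j(v)[t].$$
For $v\in E_n$, the Taylor coefficients of $f|_{L_v}$ of degree at most $k+1$ are small. In degree $j\le k$, the coefficient is $c_j(v)$ plus a bounded combination of derivatives of $c_0,\dots,c_{j-1}$. Induction on $j$ and \eqref{eq:rule} give:
\begin{equation}\label{eq:jet}
\text{the $k$-jet of $f|_N$ is small along $Y$.}
\end{equation}
In particular $\partial_vf$ and $\partial_tf$ are small along $Y$, so $\partial_zf$ has a bounded inverse there.

In degree $k+1$ we find that $c_{k+1}+\partial_zf\cdot\beta_v^{k+1}$ is small on $E_n$. The holomorphic maps $H_n=-(\partial_zf)^{-1}c_{k+1}$ are moderate, so $H_n-H_{n'}$ is small by \eqref{eq:rule}. They converge near $x$ to a holomorphic $H$, which equals $\beta_v^{k+1}$ almost everywhere on $Y\cap P$. The graph $z=H(v)[t]$ has contact of order $k+1$.

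\textit{Step 5: whole plaques.} Fix $k$. Choose $P''\subset P'$ of positive measure on which the manifolds of Step 4 have uniform size and bounds. For almost every $x\in P$, take large $n$ with $T^nx\in P''$. By (B2), the stable-type manifold at $T^nx$ contains $T^n\overline{Z_x}$. Its preimage contains $\overline{Z_x}$, and has the required contact at almost every point of $Z_x\cap T^{-n}P$. By the choice of $P'$, these sets exhaust $Z_x$ in measure. By Step 1 the preimages for large $n$ agree to order $k$, so any one of them serves as $N^s_k$. Reversing time gives $N^u_k$. This proves (a). By (b), these jets are invariant under returns to $P$.

\textit{Step 6: the two jets agree.} The estimate \eqref{eq:jet} is uniform on $P''$. Take $x,T^nx\in P''$. Then $f_n|_{N^s_k}$ has a small $k$-jet at $x$. Likewise $f_n\circ T^{-n}$ has a small $k$-jet on the unstable-type manifold at $T^nx$. Composition with $T^n$ costs only a moderate factor, so by invariance $f_n|_{N^u_k}$ also has a small $k$-jet at $x$.

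Suppose the two graphs first differed in a degree at most $k$, by a term $h$. Then $\partial_zf_n(x)h$ would be small. Since $\partial_zf_n(x)$ has a bounded inverse, letting $n\to\infty$ gives $h=0$. This proves (c) on $P''$, and hence almost everywhere by invariance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
Pass to a smaller block, so that the tangent planes of $N^s_1$ and $N^u_1$ along the plaques are graphs over $\zeta$ of slope at most $1$. At a point $w$ of a plaque, write the corresponding manifold $N_k$ as a graph. Let $\Gamma^{(j)}(w)$ be its Taylor term of degree $j$, measured by the supremum on the unit ball, and put
$$\psi_k(w)=\max\Big(0,\ \max_{2\le j\le k}\frac{\log\|\Gamma^{(j)}(w)\|}{j-1}\Big).$$
This is a bounded psh function on each plaque, and it increases with $k$. By Lemma \ref{lem:osc}(c), the two plaques through $x$ give the same value $\psi_k(x)$.

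Let $\Psi^u(x)$ and $\Psi^s(x)$ be the suprema of $\psi_k$ on $V_x$ and $Z_x$. We will show that $\psi_k(x)$ is nearly as large as both suprema, and yet at most about half of the larger one. All constants below are independent of $k$.

\textit{Step 1: $\psi_k(x)$ is nearly as large as the suprema.} Let $R=T^\tau$ be the first return map to $P$. At plaque points which correspond under $T^\tau$, the values of $\psi_k$ differ by at most $C\tau$. Indeed, the Taylor polynomial of degree $k$ has bounded slope on a ball of radius $e^{-\psi_k}/2$. The maps $T^{\pm\tau}$ and their first two derivatives are bounded by $e^{C\tau}$ on balls of radius $e^{-C\tau}$, and the image tangent plane has slope at most $1$. By the inverse function theorem, the image contains a graph of slope at most $2$ over a ball of radius $e^{-\psi_k-C'\tau}$. Cauchy's estimate gives the claim.

Let $\widetilde\Psi^u(x)$ be the maximum of $\psi_k$ on $V_x\cap\{|\theta|\le2\}$. This set contains $T^{-\tau}V_{Rx}$, so $\Psi^u\circ R\le\widetilde\Psi^u+C\tau$. Thus
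$$0\le\Psi^u-\widetilde\Psi^u\le\Psi^u-\Psi^u\circ R+C\tau .$$
Sum along an orbit and use $\Psi^u\ge0$. Birkhoff's theorem and Kac's formula give
\begin{equation}\label{eq:osc}
\int_P\big(\Psi^u-\widetilde\Psi^u\big)\,d\mu\le C .
\end{equation}

Now apply Lemma \ref{lem:thick}(a) to the conditional measure of $\mu|_P$ on a plaque. There is a number $t$, depending on the plaque but not on $k$, such that
$$\psi_k\ge\Psi^u-t\big(\Psi^u-\widetilde\Psi^u\big)$$
with conditional probability at least $9/10$. By \eqref{eq:osc} and Markov's inequality, there is therefore $C_1$ with $\Psi^u(x)\le\psi_k(x)+C_1$ on at least two thirds of $P$. The same holds for $\Psi^s$, using $R^{-1}$ and Lemma \ref{lem:leaf}. So on at least one third of $P$,
\begin{equation}\label{eq:large}
\Psi:=\max(\Psi^u,\Psi^s)\le\psi_k(x)+C_1 .
\end{equation}

\textit{Step 2: $\psi_k(x)$ is at most about $\Psi/2$.} Center the coordinates at $x$. Let $\mathbf v(\theta)$ and $\mathbf w(y)$ parametrize the $\zeta$-projections of $V_x$ and $Z_x$. The map $\Theta(\theta,y)=\mathbf v(\theta)+\mathbf w(y)$ is biholomorphic near $0$, with uniform bounds. Write
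$$\Gamma_x\circ\Theta=\sum_{a,b}c_{ab}\,\theta^ay^b .$$
For $|b|\le k$, the series $\sum_ac_{ab}\theta^a$ is the coefficient of $y^b$ in $\sum_{i\le|b|}\Gamma^{(i)}[\mathbf w(y)]$, where $\Gamma^{(i)}$ is taken at the point of $V_x$ over $\mathbf v(\theta)$. On $|\theta|\le1$ it is therefore bounded by $C^{|b|+1}e^{\Psi(|b|-1)^+}$. Cauchy's estimate gives the same bound for $c_{ab}$.

The plaque $Z_x$ gives the corresponding bound with $a$ in place of $b$. If $1\le j=|a|+|b|\le k$, one of $|a|,|b|$ is at most $j/2$, and so $|c_{ab}|\le C^je^{\Psi(j-1)/2}$. Composing with $\Theta^{-1}$ changes only $C$. Hence
\begin{equation}\label{eq:half}
\psi_k(x)\le\Psi/2+C_2 .
\end{equation}

Together, \eqref{eq:large} and \eqref{eq:half} give $\psi_k(x)\le C_1+2C_2$ on at least one third of $P$. The sets on which this inequality holds decrease with $k$, so their intersection has positive measure. On that intersection the terms of $\Gamma_x$ grow at most geometrically, and the series converges.
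\end{proof}

\end{document}
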